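# Sequential Subgraph Selection Approximates the k Lowest Laplacian Eigenvalues of Every Graph with Õ(k/ε) Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs process one marked copy of the input graph per node, and selection policies reduce this cost by keeping only a few copies. Guarantees that such a small bag suffices have so far concerned special graph families. We prove one that holds on every graph. We consider sequential policies whose subgraph encoder is as expressive as the WL test, and whose selection and output heads may read all node representations in exact arithmetic. One such policy selects $O(k\log^4k/\varepsilon)$ subgraphs, independently of the number $n$ of nodes. With probability $0.99$, it returns $k$ orthonormal Laplacian eigenvectors whose eigenvalues are within a factor $1+\varepsilon$ of the $k$ lowest. The bag size is optimal up to the logarithmic factor. Policies that select all subgraphs at once from WL colors need $\Omega(n)$ subgraphs, already for $k=3$ and $\varepsilon=1/2$. We also show that $\widetilde\Theta(\sqrt n)$ subgraphs are necessary and sufficient to approximate the whole eigenvalue counting function to a small fixed relative accuracy. Finally, we give a variant with finite depth and rounded features, which needs an upper bound on the $k$-th eigenvalue.

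## 1 Introduction

A node-marking Subgraph GNN runs a message passing network (MPNN) on $n$ copies of a graph, each with a different node marked. This full bag is more expressive than a single MPNN. For example, it determines the Laplacian spectrum (Rattan & Seppelt, 2023), whereas an MPNN cannot even tell whether a graph is connected. It is also $n$ times more expensive.

Bevilacqua et al. (2024) proposed Policy-Learn, which builds a small bag sequentially, choosing each mark after processing the earlier ones. They analyzed it on disjoint unions of $\ell$ Circulant Skip Links (CSL) graphs. There, the policy can always mark a node that no earlier mark has reached. It needs $\ell$ subgraphs, while uniform sampling needs $\Theta(\ell\log\ell)$. On a connected graph, the first mark reaches every node, and this argument gives no guidance.

We therefore ask: *what can a bag of size independent of $n$ recover on every graph, and how much does sequential selection matter?*

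There is a simple obstacle. Take many triangles, and replace two of them by a hexagon. The largest Laplacian eigenvalue changes from $3$ to $4$, but no mark outside those six nodes detects the change. In general, an eigenvector that vanishes at all marks can remain invisible at any depth. Low eigenvectors can also have supports of constant size, so one might expect them to be equally hard to find.

We show that they are not. The support of the invisible low eigenvectors must overlap the visible low eigenvectors. Hence what a policy has already found tells it where to look for the rest. This leads to a policy that approximates the $k$ lowest eigenvalues with a number of subgraphs nearly linear in $k$. Finding $\ell$ connected components is the special case of $\ell$ zero eigenvalues.

**Contributions.** Our results are in the expressivity model of Section 3. It gives Policy-Learn a WL-expressive encoder and heads that read all nodes. For constant failure probability, we prove:

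1. On every graph, $O(k\log^4k/\varepsilon)$ subgraphs approximate the $k$ lowest eigenvalues within $1+\varepsilon$. They also recover exactly all eigenspaces below $\lambda_k/(1+\varepsilon)$. At least $\Omega(k/\varepsilon)$ subgraphs are necessary.
2. For the third eigenvalue of connected bounded-degree graphs, at factor $3/2$, sequential selection needs $O(1)$ subgraphs and one-shot selection needs $\Omega(n)$.
3. At small fixed accuracy, the eigenvalue counting function needs $\widetilde\Theta(\sqrt n)$ subgraphs, and the largest eigenvalue needs $\Theta(n)$.
4. Given an upper bound on $\lambda_k$, the bag size in item 1 suffices to find a $k$-dimensional low-frequency subspace with finite depth and rounded features.

## 2 Related Work

**Subgraph selection.** Bags have been reduced by uniform sampling (Bevilacqua et al., 2022), by one-shot learned selection (OSAN; Qian et al., 2022), and by sequential learned selection (Kong et al., 2023; Bevilacqua et al., 2024). Southern et al. (2025) select marks by closed-walk centrality, and prove perturbation bounds and separations on particular pairs of graphs. That centrality is precomputed information beyond WL, so our lower bounds do not apply to their method.

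**Spectra and expressive power.** Rattan & Seppelt (2023) showed that the WL colors of the subgraph marked at $v$ determine column $v$ of every eigenprojector. Zhang et al. (2024) bounded spectral invariant GNNs by Subgraph GNNs. Both works use the full bag.

Low eigenspaces can also be obtained from dense random inputs (Paratte & Martin, 2016; Eliasof et al., 2023). A Gaussian vector almost surely has a component in every eigenspace, so the difficulty with marks does not arise there. In network identification, the eigenvalues observable from given nodes can be recovered from measurements at those nodes (Mauroy & Hendrickx, 2017; Hayhoe et al., 2020). Our problem is to choose the nodes, without knowing the graph, so that the low eigenvalues become observable.

**Tools.** Lemma 1 uses positivity of ground states, as do discrete nodal domain theorems (Fiedler, 1975; Lovász, 2021). Sampling by squared eigenvector entries is standard when the eigenspace is known (Puy et al., 2018). Our schedule is the logarithmic method of Bentley & Saxe (1980), and our concentration argument follows Tropp (2012).

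The closest work is Bevilacqua et al. (2024). Our analysis differs in three ways: (i) it covers all graphs; (ii) its target is spectral information, whereas theirs is the isomorphism type within a family; (iii) its gap between sequential and one-shot selection is linear in $n$, whereas theirs is logarithmic in $\ell$. It also uses a stronger selection head, described next.

## 3 Problem Formulation

Let $G$ be a simple graph with $n$ nodes. Its Laplacian $L=D-A$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. The subgraph $S_v$ is $G$ with the *root* $v$ marked.

After roots $v_1,\dots,v_t$ have been selected, the *table* has one row per node. The row lists that node's WL colors, over all rounds, in $G,S_{v_1},\dots,S_{v_t}$, in this order. Each subgraph is refined independently.

**Definition 1 (Policies).** A *sequential policy* draws $v_{t+1}$ from a distribution that is a permutation-equivariant function of the table. A *one-shot policy* draws all roots from a joint distribution that is an equivariant function of the colors in $G$ alone. In both cases, the output is an equivariant function of the final table. The bag size $T$ is the maximum number of draws.

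Uniform sampling and OSAN are one-shot policies. Policy-Learn is a sequential policy whose head pools each row and applies an MLP to it. We also allow the head to use the order of the subgraphs and to aggregate over nodes. It has no access to the edges.

We write $e_v$ for the indicator of $v$, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_U$ for the orthogonal projection onto $U$. Multiplication by $L$ is one round of message passing. Hence the table determines the *visible space*

$$W=\operatorname{span}\{L^jx:\ j\ge0,\ x\in\{\mathbf 1,e_{v_1},\dots,e_{v_t}\}\}$$

and the action of $L$ on it. Both $W$ and $W^\perp$ are $L$-invariant, so each eigenspace is the sum of its intersections with them.

**Objective.** We want a small bag whose visible space contains the low end of the spectrum. A number *estimates $\lambda_j$ within a factor $c$* if it lies in $[\lambda_j,c\lambda_j]$.

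## 4 Insights for Selecting Low Frequencies

Fix a threshold $\Lambda>0$, and let $E$ be the span of the eigenvectors with eigenvalue less than $\Lambda$. Define its visible part, its hidden part, and the support of the hidden part:

$$Y=E\cap W,\qquad Z=E\cap W^\perp,\qquad B=\{a: z(a)\ne0\text{ for some }z\in Z\}.\tag{1}$$

A new root enlarges $Y$ exactly when it lies in $B$. The policy does not know $B$, which may be very small.

Let $I_B$ be the coordinate projection onto $B$. The *overlap* of a subspace $U$ with $B$ is

$$\omega(U,B)=\|I_B\Pi_U\|^2=\max\{\|\Pi_U\phi\|^2:\ \|\phi\|\le1,\ \phi\text{ supported on }B\}.$$

It is monotone in $B$ and subadditive over orthogonal sums of subspaces.

**Lemma 1 (The hidden support overlaps the visible space).** *If $Z$ contains an eigenvector with eigenvalue $\lambda$, then $\omega(Y,B)\ge1-\lambda/\Lambda$.*

The proof considers $L$ restricted to $B$. This matrix has a lowest eigenvector that is orthogonal to all of $Z$ and has eigenvalue at most $\lambda$. That vector must have a large component in $E$, and the component can only lie in $Y$.

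For example, let $G$ be connected, select no roots, and take $\Lambda=(1+\varepsilon)\lambda_2$. Then $Y=\operatorname{span}(\mathbf 1)$, and the lemma gives $|B|\ge\varepsilon n/(1+\varepsilon)$. Thus $O(1/\varepsilon)$ uniform roots estimate $\lambda_2$ within $1+\varepsilon$.

In general, drawing $a$ with probability proportional to $\|\Pi_Ye_a\|^2$ hits $B$ with probability at least $\omega(Y,B)/\dim Y$. This suggests a cost of $k/\varepsilon$ per eigenvector, or $k^2/\varepsilon$ in total. Our method replaces one factor $k$ by logarithms and does not need to know $\Lambda$.

## 5 Method

### 5.1 Overview

The policy collects orthonormal vectors $u_1,\dots,u_k$. After each one, it *sweeps* a block of recent vectors. A sweep of a $d$-dimensional block either reveals more than $d$ new directions or leaves the block with little overlap with $B$.

The parameters are $k\ge2$ and $\delta,\eta\in(0,1)$. Put $h=\lceil\log_2k\rceil$ and $\beta=\ln(k/\eta)$.

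> **Algorithm 1.** For $i=1,\dots,k$:
>
> 1. Choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ (Section 5.2).
> 2. If $i<k$, let $d$ be the largest power of two dividing $i$, and run Sweep on $\operatorname{span}(u_{i-d+1},\dots,u_i)$.
>
> **Sweep$(U)$.** Fix $d=\dim U$ and $b=\lceil4dh(h+\beta)/\delta\rceil$. While $U\neq\{0\}$, run the following *batch*:
>
> 1. Let $r=\dim U$. Draw $b$ roots independently, with $\Pr[a]=\|\Pi_Ue_a\|^2/r$. Add them to the bag one by one, and give each draw a score (Section 5.2).
> 2. Let $H=\sum x_vx_v^\top$, where $x_v=\Pi_Ue_v/\|\Pi_Ue_v\|$ and the sum is over the $d$ draws of least score in this batch.
> 3. Replace $U$ by the span of the eigenvectors of $H$ with eigenvalue greater than $2d/r$.

### 5.2 Selection rule

The vector $u_i$ is an eigenvector of $L$ of least eigenvalue in $W\cap\{u_1,\dots,u_{i-1}\}^\perp$. If this space is zero, we first enlarge it by drawing one root with probability proportional to $\|\Pi_{W^\perp}e_a\|^2$.

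Let $W_t$ be the visible space after $t$ draws. The *score* of draw $t$ is the least eigenvalue of $L$ on $W_t\cap W_{t-1}^\perp$, or $\infty$ if this space is zero.

Ties between draws are broken by time. Ties between vectors are broken by a fixed rule on their coefficients in the ordered generators of $W$, using only inner products of those generators. The policy is therefore equivariant.

### 5.3 Prediction

The output consists of the $k$ vectors and their eigenvalues. We reorder them at the end so that $Lu_j=\mu_ju_j$ and $\mu_1\le\dots\le\mu_k$.

## 6 Theoretical Analysis

All proofs are in Appendix A. Throughout, $2\le k\le n$ and $\rho\in(0,1/2]$.

**Theorem 1 (A small bag recovers the low spectrum).** *Let $\varepsilon\in(0,1]$. There is a sequential policy with*

$$T=O\big(\varepsilon^{-1}k\log^3k\,\log(k/\rho)\big)$$

*that outputs orthonormal eigenvectors $u_1,\dots,u_k$ of $L$ and their eigenvalues $\mu_1\le\dots\le\mu_k$. On every graph, with probability at least $1-\rho$:*

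1. *$\lambda_j\le\mu_j\le(1+\varepsilon)\lambda_j$ for all $j\le k$;*
2. *every eigenvector with eigenvalue less than $\lambda_k/(1+\varepsilon)$ lies in $\operatorname{span}(u_1,\dots,u_k)$.*

No spectral gap, degree bound or delocalization is assumed. The proof uses only that $L$ is symmetric positive semidefinite, has nonpositive off-diagonal entries, and can be applied by message passing. It therefore also covers the symmetric normalized Laplacian.

**Corollary 1 (Positional encodings and diffusion).** *Suppose that the two conclusions of Theorem 1 hold.*

1. *If $\lambda_k>(1+\varepsilon)\lambda_j$, the output determines $\lambda_1,\dots,\lambda_j$ and their eigenprojectors exactly.*
2. *For every nonincreasing $g:[0,\infty)\to[0,\infty)$,*
$$\Big\|g(L)-\sum_{i\le k}g(\mu_i)u_iu_i^\top\Big\|\le g\big(\lambda_k/(1+\varepsilon)\big).$$

Under the gap condition in the first statement, the bag can simulate any sign- and basis-invariant encoding of those eigenspaces, such as BasisNet (Lim et al., 2023). In the second statement, column $v$ of $g(L)$ is the result of filtering the mark in $S_v$. The small bag thus approximates these features for all $n$ subgraphs, including those it never processed.

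Theorem 1 may use $n$ rounds of message passing and arbitrarily small eigenvector entries. Both can be avoided when the scale of $\lambda_k$ is known.

**Theorem 2 (Finite depth and rounded features).** *Let $\varepsilon,\lambda\in(0,1/4]$ and $\Delta\ge1$ be given, and put $Q=k\varepsilon^{-1}\ln(n/(\varepsilon\lambda))$. There is a sequential policy, with $T$ as in Theorem 1, that uses linear message passing of depth $O(Q/(\varepsilon^2\lambda))$ with outputs rounded to $O(Q)$ bits per entry. On every graph with maximum degree at most $\Delta$ and $\lambda_k\le2\Delta\lambda$, with probability at least $1-\rho$, it outputs a $k$-dimensional subspace on which*

$$x^\top Lx\le(1+6\varepsilon)\,2\Delta\lambda\,\|x\|^2.$$

For fixed $k,\varepsilon,\lambda,\rho$, this is a constant number of subgraphs at depth $O(\log n)$.

We next turn to the whole spectrum. Let $N(\lambda)=|\{j:\lambda_j\le\lambda\}|$. Theorem 1 handles small values of $N$, and uniform sampling handles large ones.

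**Theorem 3 (The whole spectrum from about $\sqrt n$ subgraphs).** *Let $\varepsilon\in(0,1]$. There is a sequential policy with $T=O(\sqrt n\,\varepsilon^{-3/2}\log^4(n/\rho))$ that outputs a function $\widehat N$. On every graph, with probability at least $1-\rho$,*

$$(1-\varepsilon)N\big(\lambda/(1+\varepsilon)\big)\le\widehat N(\lambda)\le(1+\varepsilon)N(\lambda)\qquad\text{for all }\lambda\ge0.\tag{2}$$

The last theorem shows that Theorem 1 is optimal up to logarithms, as is the dependence on $n$ in Theorem 3. It also shows that Theorem 1 fails for one-shot policies and at the top of the spectrum.

**Theorem 4 (Lower bounds).** *Each of the following holds for infinitely many $n$, for policies that succeed with probability at least $2/3$ on all $n$-node graphs of the stated kind.*

- **(a)** *For $k\ge2$ and $\varepsilon\in(0,1)$, a sequential policy estimating $\lambda_k$ within $1+\varepsilon$ on connected graphs has $T\ge(k-1)/(36\varepsilon)$.*
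- **(b)** *A one-shot policy estimating $\lambda_3$ within $3/2$ on connected $101$-regular graphs has $T\ge n/300$.*
- **(c)** *A sequential policy estimating $\lambda_n$ within $5/4$ on $2$-regular graphs has $T\ge n/18$.*
- **(d)** *A sequential policy achieving (2) with $\varepsilon=1/6$ on $2$-regular graphs has $T\ge\sqrt n/11$.*

## 7 Conclusions

At small fixed accuracy, sequential selection needs $\widetilde\Theta(k)$ subgraphs for the $k$ lowest eigenvalues, $\widetilde\Theta(\sqrt n)$ for the counting function, and $\Theta(n)$ for the largest eigenvalue. One-shot selection needs a linear bag already for $\lambda_3$.

These are expressivity results for an explicit policy. We do not show that training finds this policy, or that the original node-wise head of Policy-Learn can implement it. Those two questions, and the logarithmic gap in Theorem 1, remain open.

## A Proofs

### A.1 The overlap lemma

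**Proof of Lemma 1.** Let $L_B$ be the principal submatrix of $L$ on $B$. Identify $\mathbb R^B$ with the vectors supported on $B$.

For $z\in Z$, both $z$ and $Lz$ lie in $Z$ and are supported on $B$, so $L_Bz=Lz$. Hence $Z$ is $L_B$-invariant, and the least eigenvalue $\nu$ of $L_B$ is at most $\lambda$.

The off-diagonal entries of $L_B$ are nonpositive. Taking entrywise absolute values therefore does not increase $x^\top L_Bx$, so $\nu$ has a nonnegative eigenvector. It follows that the projection of $\mathbf 1_B$ onto the $\nu$-eigenspace is nonzero. Let $\phi$ be this projection, normalized.

Since $\mathbf 1\in W$, we have $\mathbf 1_B\perp Z$. The vector $\phi$ is a polynomial in the symmetric matrix $L_B$ applied to $\mathbf 1_B$, so $\phi\perp Z$ as well. Thus $\Pi_E\phi=\Pi_Y\phi$. As $L$ is positive semidefinite,

$$\lambda\ge\nu=\phi^\top L\phi\ge\Lambda\big(1-\|\Pi_E\phi\|^2\big)=\Lambda\big(1-\|\Pi_Y\phi\|^2\big).\qquad\square$$

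### A.2 Analysis of Algorithm 1

**Bag size.** In each batch $\operatorname{tr}H=d$, so the new subspace has dimension less than $r/2$. A sweep therefore has at most $1+\log_2d\le h$ batches, and their dimensions $r$ sum to at most $2d$.

Let $d_i$ be the largest power of two dividing $i$. Then $\sum_{i<k}d_i\le kh$ and $\sum_{i<k}(1+\log_2d_i)<2k$. There are fewer than $2k$ batches in total, and

$$T\le k+\sum_{i<k}h\lceil4d_ih(h+\beta)/\delta\rceil=O\big(kh^3(h+\beta)/\delta\big).\tag{3}$$

**An abstract setting.** We state the analysis so that it applies to both Theorems 1 and 2. Suppose that $G$ and the first $t$ draws determine a subspace $Y_t$ and a node set $B_t$. The policy need not know them. Call draw $t$ a *hit* if $v_t\in B_{t-1}$. We omit the index $t$ for current values, and assume:

- **(P1)** $Y_{t-1}\subseteq Y_t$ and $B_t\subseteq B_{t-1}$.
- **(P2)** Every hit increases $\dim Y$.
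- **(P3)** Every hit has a smaller score than every other draw that is not a hit.
- **(P4)** If iteration $i$ starts with $u_1,\dots,u_{i-1}\in Y$ and $\dim Y\ge i$, then $u_i$ is chosen in $Y$.

**Lemma 2 (Sweeps).** *With probability at least $1-2k\eta$, every sweep of a $d$-dimensional input $U$ that has at most $d$ hits ends with $\omega(U,B)\le\delta/h$.*

**Proof.** Condition on the history before one batch. Let $U'$ be its subspace, $r=\dim U'$ and $\Pi=\Pi_{U'}$. All matrices below act on $U'$.

For a draw $t$ in the batch, let $R_t=x_{v_t}x_{v_t}^\top$ if it is a hit, and $R_t=0$ otherwise. Its expectation given the earlier draws is

$$C_t=\frac1r\sum_{a\in B_{t-1}}\Pi e_ae_a^\top\Pi=\frac1r\,\Pi I_{B_{t-1}}\Pi.$$

Put $c=1-1/e>1/2$. Since $R_t$ is a projection, $e^{-R_t}=I-cR_t$. Conditionally on the earlier draws,

$$\log\mathbb Ee^{-R_t}=\log(I-cC_t)\preceq-cC_t.$$

For a fixed symmetric matrix $S$ and a random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{S+X}\le\operatorname{tr}\exp(S+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Apply this one draw at a time, together with monotonicity of the trace exponential. This gives

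$$\mathbb E\operatorname{tr}\exp\Big(\sum_t(cC_t-R_t)\Big)\le r\le k.$$

By Markov's inequality, with probability at least $1-\eta$,

$$c\sum_tC_t\preceq\sum_tR_t+\beta I.\tag{4}$$

With probability at least $1-2k\eta$, inequality (4) holds in every batch. Assume that it does.

Consider a sweep with at most $d$ hits, and let $B$ be the set at its end. In each batch, (P3) puts all hits among the $d$ draws of least score, so $\sum_tR_t\preceq H$. By (P1), $\sum_tC_t\succeq(b/r)\Pi I_B\Pi$.

Let $K$ be the part of $U'$ discarded by the batch, namely the span of the eigenvectors of $H$ with eigenvalue at most $2d/r$. For a unit vector $x\in K$, inequality (4) gives

$$\frac{cb}{r}\|I_Bx\|^2\le\frac{2d}r+\beta.$$

Hence $\omega(K,B)\le2(2d+\beta r)/b$. The input $U$ is the orthogonal sum of the discarded parts, so

$$\omega(U,B)\le\frac{4dh+4\beta d}b\le\frac\delta h.\qquad\square$$

**Lemma 3 (The whole run).** *With probability at least $1-2k\eta$, one of the following holds:*

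1. *every $u_i$, $i\le k$, lies in $Y$ when it is chosen;*
2. *some iteration $i\le k$ starts with $Y=\operatorname{span}(u_1,\dots,u_{i-1})$ and $\omega(Y,B)\le\delta$.*

**Proof.** Assume the event of Lemma 2. If no iteration $i$ starts with $Y=\operatorname{span}(u_1,\dots,u_{i-1})$, then (P4) gives the first alternative by induction.

Otherwise, take the first such $i$. By the same induction, each earlier $u_j$ lay in $Y$ when it was chosen. Use the binary expansion of $i-1$ to split $\{1,\dots,i-1\}$ into at most $h$ consecutive intervals, whose lengths are strictly decreasing powers of two.

Consider an interval of length $d$ ending at $j$. Then $d$ is the largest power of two dividing $j$, and $i-1-j<d$. The span $U$ of its vectors was swept in iteration $j$.

That sweep started with $\dim Y\ge j$, and now $\dim Y=i-1$. By (P2), it had fewer than $d$ hits. So $\omega(U,B)\le\delta/h$ held at its end, and by (P1) it still holds. Summing over the intervals gives $\omega(Y,B)\le\delta$. $\square$

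### A.3 The low spectrum

**Proof of Theorem 1.** Run Algorithm 1 with the rules of Section 5.2, taking $\delta=\varepsilon/3$ and $\eta=\rho/(2k(k+1))$. The bag size follows from (3).

Fix $\Lambda>0$, and define $Y_t,Z_t,B_t$ by (1). Property (P1) is immediate. We have

$$Z_t=\{z\in Z_{t-1}:(L^jz)(v_t)=0\text{ for all }j\ge0\}.$$

Since $Z_{t-1}$ is $L$-invariant, $Z_t\ne Z_{t-1}$ exactly when $v_t\in B_{t-1}$. Thus a draw is a hit exactly when $\dim Y$ increases, which happens exactly when its score is less than $\Lambda$. This proves (P2) and (P3).

Under the hypothesis of (P4), the space $Y\cap\{u_1,\dots,u_{i-1}\}^\perp$ is nonzero and $L$-invariant. The chosen $u_i\in W$ therefore has eigenvalue less than $\Lambda$, so it lies in $Y$.

Now apply Lemma 3. In its second alternative, $\omega(Y,B)\le\varepsilon/3<\varepsilon/(1+\varepsilon)$. By Lemma 1, $Z$ then contains no eigenvector with eigenvalue at most $\Lambda/(1+\varepsilon)$, so all those eigenspaces lie in $Y$. Hence, with probability at least $1-\rho/(k+1)$:

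> $(*)$ Either $\mu_k<\Lambda$, or $\operatorname{span}(u_1,\dots,u_k)$ contains every eigenvector with eigenvalue at most $\Lambda/(1+\varepsilon)$.

The policy does not depend on $\Lambda$. With probability at least $1-\rho$, statement $(*)$ therefore holds for all of the following thresholds, of which there are at most $k+1$.

- For each $j\le k$ with $\lambda_j>0$, take $\Lambda=(1+\varepsilon)\lambda_j$. Either alternative gives $\mu_j\le(1+\varepsilon)\lambda_j$.
- For each $j\le k$ with $\lambda_j=0$, take $\Lambda>0$ below all positive eigenvalues. Either alternative gives $\mu_j=0$.
- If $\lambda_k>0$, take $\Lambda=\lambda_k$.

Since the $u_i$ are orthonormal eigenvectors, $\mu_j\ge\lambda_j$ always holds. This completes the first conclusion. It also rules out the first alternative of $(*)$ for $\Lambda=\lambda_k$, which gives the second conclusion. That conclusion is vacuous if $\lambda_k=0$. $\square$

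**Proof of Corollary 1.** The first statement follows from the second conclusion of Theorem 1. For the second, the difference vanishes on $\operatorname{span}(u_1,\dots,u_k)$ and equals $g(L)$ on its orthogonal complement. All eigenvalues of $L$ on that complement are at least $\lambda_k/(1+\varepsilon)$. $\square$

### A.4 Finite depth

**Proof of Theorem 2.** In this proof, $L$ denotes the Laplacian divided by $2\Delta$, and $P=I-L$. Both have spectrum in $[0,1]$. Set

$$m=\Big\lceil\frac{\ln(n/(\varepsilon\lambda))}{2\varepsilon\lambda}\Big\rceil,\qquad\zeta=\frac{\varepsilon\lambda}{20},\qquad\gamma=\frac{\zeta e^{-4\lambda m}}{2n(m+2)},$$

$$\sigma=\Big(\frac\gamma{2\sqrt k}\Big)^k,\qquad\xi=\sigma\sqrt{\frac{\varepsilon\lambda}{4k}},\qquad R=\Big\lceil\frac{50\ln(1/\xi)}{\varepsilon^2\lambda}\Big\rceil.$$

Then $\xi\le\gamma$ and $\ln(1/\xi)=O(Q)$.

The function $F(x)=\Pr[\operatorname{Bin}(R,x)\le(1+4.5\varepsilon)\lambda R]$ is a polynomial of degree at most $R$. On $[0,1]$, it is nonincreasing with values in $[0,1]$. The multiplicative Chernoff bounds, with relative deviations at least $\varepsilon/4$ and $\varepsilon/5$ respectively, give

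$$F\ge\tfrac12\ \text{ on }[0,(1+4\varepsilon)\lambda],\qquad F\le\xi\ \text{ on }[(1+5\varepsilon)\lambda,1].$$

**The policy.** The *features* of a vector $x$ are $F(L)P^sx$ for $0\le s\le m$. Round them entrywise, with Euclidean error at most $\xi$. This requires depth $R+m$ and $O(Q)$ bits per entry.

Start with $Y=\{0\}$. Scan the rounded features of $\mathbf 1/\sqrt n$, and later those of $e_v$ whenever a root $v$ is drawn. *Accept* a feature if its distance from $Y$ exceeds $\gamma$, and enlarge $Y$ to contain it.

Let $B$ be the set of nodes $a$ for which some rounded feature of $e_a$ is farther than $\gamma$ from $Y$. A draw is then a hit exactly when it causes an acceptance. Give hits score $0$ and all other draws score $1$.

Run Algorithm 1 with $\delta=\varepsilon/20$ and $\eta=\rho/(2k)$. Obtain $u_i$ from the $i$-th accepted feature by Gram–Schmidt, and stop with failure if there is no such feature. Properties (P1)–(P4) hold. The output is $\operatorname{span}(u_1,\dots,u_k)$.

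**Every output is correct.** Let $M$ have the first $k$ accepted features as columns. Its singular values are at most $2\sqrt k$, and their product exceeds $\gamma^k$. So the least one is at least $\sigma$.

Each column has a component of norm at most $2\xi$ on the eigenvalues above $(1+5\varepsilon)\lambda$. For a unit vector $x$ in the column span, that component has norm at most $2\xi\sqrt k/\sigma=\sqrt{\varepsilon\lambda}$. Hence $x^\top Lx\le(1+6\varepsilon)\lambda$.

**The policy rarely fails.** By Lemma 3, it suffices to show that $\dim Y<k$ implies $\omega(Y,B)\ge\varepsilon/16$. We use that every unrounded feature of $\mathbf 1/\sqrt n$, or of $e_a$ with $a\notin B$, is within $2\gamma$ of $Y$.

*Step 1: $L_B$ has a small eigenvalue.* At least $k$ eigenvalues of $L$ are at most $\lambda$. So the span of their eigenvectors contains a unit vector $z\perp Y$.

Put $f=F(L)z$. Then $\|f\|\ge1/2$ and $\|L^{1/2}f\|\le\sqrt\lambda\|f\|$. For $a\notin B$, we have $|f(a)|=|\langle z,F(L)e_a\rangle|\le2\gamma$. Thus $\|f-I_Bf\|\le\zeta\le2\zeta\|f\|$.

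It follows that $B$ is nonempty. Testing with $I_Bf$ shows that the least eigenvalue $\nu$ of $L_B$ satisfies

$$\nu\le\Big(\frac{\sqrt\lambda+2\zeta}{1-2\zeta}\Big)^2\le(1+\varepsilon)\lambda.$$

*Step 2: a low-frequency vector supported on $B$.* Let $\phi_s=(I_BP)^s\mathbf 1_B/\sqrt n$ and $\phi=\phi_m/\|\phi_m\|$. As in Lemma 1, $\nu$ has a nonnegative unit eigenvector. Its inner product with $\mathbf 1_B$ is at least $1$, so

$$\|\phi_m\|\ge(1-\nu)^m/\sqrt n\ge e^{-4\lambda m}/\sqrt n.\tag{5}$$

The component of $\phi_m$ on the eigenvalues of $L_B$ above $\nu+\varepsilon\lambda$ has norm at most $(1-\nu)^me^{-\varepsilon\lambda m}$. Therefore

$$\phi^\top L\phi\le\nu+\varepsilon\lambda+ne^{-2\varepsilon\lambda m}\le(1+3\varepsilon)\lambda.$$

Consequently, at least $\varepsilon/(1+4\varepsilon)\ge\varepsilon/2$ of the squared norm of $\phi$ lies on eigenvalues of $L$ at most $(1+4\varepsilon)\lambda$. Hence $\alpha:=\phi^\top F(L)\phi\ge\varepsilon/4$.

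*Step 3: $F(L)\phi$ is close to $Y$.* Write $\phi_0=\mathbf 1/\sqrt n-c_0$ and $\phi_s=P\phi_{s-1}-c_s$. Each $c_s$ is supported outside $B$ and has $\|c_s\|\le1$, so $\|c_s\|_1\le\sqrt n$. Unrolling the recursion gives

$$\phi_m=P^m\mathbf 1/\sqrt n-\sum_{s=0}^mP^{m-s}c_s.$$

Thus $F(L)\phi_m$ is within $2\gamma(m+2)\sqrt n$ of $Y$. By (5), $F(L)\phi$ is within $\zeta\le\alpha/2$ of $Y$.

Let $y=\Pi_YF(L)\phi$. Then $\langle\phi,y\rangle\ge\alpha/2$ and $\|y\|^2\le\phi^\top F(L)^2\phi\le\alpha$. We conclude that

$$\omega(Y,B)\ge\frac{\langle\phi,y\rangle^2}{\|y\|^2}\ge\frac\alpha4\ge\frac\varepsilon{16}.\qquad\square$$

### A.5 The whole spectrum

**Proof of Theorem 3.** If $\varepsilon<1/n$, select all nodes. Otherwise, apply Theorem 1 with $k=\lceil\sqrt{n/\varepsilon}\rceil\le n$ and failure probability $\rho/2$. Then draw independent uniform roots $a_1,\dots,a_s$, where

$$s=\Big\lceil\frac{3n\ln(4n/\rho)}{k\varepsilon^2}\Big\rceil.$$

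The total bag size is as claimed.

For $\lambda<\mu_k$, put $\widehat N(\lambda)=|\{j:\mu_j\le\lambda\}|$. By Theorem 1, $\lambda_k>\lambda/(1+\varepsilon)$, and

$$N\big(\lambda/(1+\varepsilon)\big)\le\widehat N(\lambda)\le N(\lambda).$$

For $\lambda\ge\mu_k$, we have $N(\lambda)\ge k$. Let $\Pi_{\le\lambda}$ project onto the eigenvalues at most $\lambda$, and put

$$\widehat N(\lambda)=\frac ns\sum_{i=1}^s\|\Pi_{\le\lambda}e_{a_i}\|^2.$$

The table determines this number, because $e_{a_i}\in W$. The summands are independent, lie in $[0,1]$, and have mean $N(\lambda)/n$.

For each fixed projector of rank at least $k$, the Chernoff bound gives relative error at most $\varepsilon$, except with probability $2\exp(-\varepsilon^2sk/(3n))\le\rho/(2n)$. There are at most $n$ such projectors, and a union bound finishes the proof. $\square$

### A.6 Lower bounds

**Lemma 4 (Undetected rewiring).** *Let $G$ and $G'$ differ only in the edges inside a set $X$. Suppose that all nodes of $X$ have the same neighbors outside $X$, and that $G[X]$ and $G'[X]$ are regular of the same degree. Suppose also that no output is correct for both graphs. Then a policy that succeeds on each with probability at least $2/3$ selects a root in $X$ with probability at least $1/3$ on input $G$.*

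**Proof.** Consider either the unmarked graphs or the subgraphs with a root outside $X$. By induction on the WL round, the colors are constant on $X$ and agree node by node in $G$ and $G'$.

We can therefore couple the two runs so that they coincide until a root in $X$ is selected. Both are correct with probability at least $1/3$, and in that event their outputs differ. $\square$

We use the standard formula for joins. Join $p$ graphs $G_i$ of orders $n_i$ by adding all edges between them, and let $n=\sum_in_i$. The Laplacian eigenvalues of the result are $0$, the value $n$ repeated $p-1$ times, and $n-n_i+\lambda_j(G_i)$ for all $i$ and all $j\ge2$.

**Proof of Theorem 4.**

**(a)** Let $m=\max\{1,\lfloor1/(6\varepsilon)\rfloor\}$, and take any integer $w\ge1$. A *gadget* is $C_6$ with each node replaced by $w$ nonadjacent twins. It is $2w$-regular and has second eigenvalue $w$. A *cluster* is the join of $m$ gadgets.

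Let $G$ be the join of a single node with the disjoint union of $k-1$ clusters. Obtain $G'$ by rebuilding any one gadget from $2C_3$ in place of $C_6$. The join formula gives

$$\lambda_k(G)=1+(6m-5)w,\qquad\lambda_k(G')=1+(6m-6)w.$$

Since $\varepsilon(6m-5)<1$, we have $(1+\varepsilon)\lambda_k(G')<\lambda_k(G)$. By Lemma 4, each of the $(k-1)m$ disjoint gadgets of $G$ receives a root with probability at least $1/3$. Hence $T\ge(k-1)m/3\ge(k-1)/(36\varepsilon)$.

**(b)** For fixed $d\ge3$ and $\tau>0$, a random $d$-regular graph has second adjacency eigenvalue at most $2\sqrt{d-1}+\tau$ with probability tending to one (Friedman, 2008). So for large even $n$, there is a $101$-regular graph $H$ on $n-152$ nodes with $\lambda_2(H)\ge80.5$.

Delete a matching of $26$ edges from $H$. The Laplacian of a matching has norm $2$, so the remaining graph has second eigenvalue at least $78.5$.

Match the $52$ endpoints to an independent set $J$ of $52$ new nodes. Join $J$ completely to a set $X$ of $100$ further nodes. Let $G[X]$ be $K_{50,50}$ minus a perfect matching, and let $G'[X]=2K_{50}$. Both $G$ and $G'$ are connected and $101$-regular.

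We have $\lambda_2(G[X])=48$, so the join on $X\cup J$ has second eigenvalue $100$. Deleting the $52$ edges between $J$ and $H$ cannot increase any eigenvalue. Therefore $\lambda_3(G)\ge78.5$.

In $G'$, the difference $z$ of the two clique indicators is an eigenvector with eigenvalue $52$. It is orthogonal to $\operatorname{span}(\mathbf 1,\mathbf 1_{X\cup J})$. On that span, the Rayleigh quotient is at most $52n/(152(n-152))$, which is less than $1$ for large $n$. Hence $\lambda_3(G')\le52$, and $\frac32\lambda_3(G')<\lambda_3(G)$.

All nodes have the same unmarked WL colors. By equivariance, each root of a one-shot policy is uniformly distributed. Lemma 4 gives $100T/n\ge1/3$.

**(c)** Let $6$ divide $n$, and let $G$ consist of $n/6$ pairs of triangles. Replacing any pair by $C_6$ changes $\lambda_n$ from $3$ to $4$. Since $\frac54\cdot3<4$, Lemma 4 applies to every pair. Hence $T\ge n/18$.

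**(d)** Let $G$ consist of $q$ cycles of length $24q$ and $q$ hexagons, so that $n=24q^2+6q$. Let $X$ be the set of hexagon nodes, and obtain $G'$ by replacing each hexagon with two triangles. Then $N(0)$ is $2q$ in $G$ and $3q$ in $G'$. No function satisfies (2) with $\varepsilon=1/6$ for both.

Suppose that $T\le q/2$. At every step, at least $12q^2$ nodes lie in long cycles without a root. All nodes in components without a root have identical rows, so they are equally likely to be drawn next.

Until $X$ receives a root, each draw therefore lands in $X$ with probability at most $6q/(12q^2)=1/(2q)$. The total probability is at most $1/4$, contradicting Lemma 4. Hence $T>q/2\ge\sqrt n/11$. $\square$
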